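# A Short Proof of the Exact Reformulation of Data-Driven Wasserstein Chance Constraints

Claude

*Autonomous unpublished manuscript*

Ji and Lejeune reduce a chance constraint over a 1-Wasserstein ball centered at an empirical distribution to a finite system in conjugate and support functions. We give a short proof of this reformulation. It covers individual and joint constraints that are affine in the uncertainty, any norm, and any convex Borel support on which each inequality can be violated. The radius is either positive, or zero with no sample on the boundary of an inequality. In the remaining case the original statement can fail, and we determine what the system describes. One transport plan gives the scalar variables in closed form, and one separating hyperplane per sample and inequality gives the vector variables. No strong duality or minimax theorem is invoked. The same transport plan proves the reformulation with uncertain probabilities for every radius, once its omitted diagonal constraints are restored. For one inequality with scalar random right-hand side and interval support, we show that the proposed second-order cone formulation is not exact in general and replace it by one linear inequality.

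*Key words:* Distributionally Robust Optimization, Chance-Constrained Programming, Wasserstein Metric, Separating Hyperplane

---

## 1. Introduction

### 1.1. Problem Setting

A decision computed from a sample should remain reliable when the sample misrepresents the true distribution to a limited extent. Distributionally robust chance-constrained programming (**DRCCP**) expresses this requirement as follows:

$$\textbf{DRCCP:}\qquad \min_{x\in\mathcal X}\ g(x)\quad\text{s.t.}\quad \sup_{\mathbb P\in\mathcal D}\ \mathbb P\{\xi: h(x,\xi)<0\}\le\epsilon. \tag{1}$$

Here $x\in\mathbb R^M$, $\epsilon\in(0,1)$, and $h$ is affine in $\xi$. The set $\mathcal D$ is a Wasserstein ball of radius $\theta\ge0$ in the space of distributions on a support $\Omega\subseteq\mathbb R^K$. Its center is carried by samples $\xi_1^0,\dots,\xi_N^0\in\Omega$.

Ji and Lejeune (2020), abbreviated JL, distinguish two types of uncertainty:

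1. *Uncertain probabilities*: $\Omega$ consists of the samples.
2. *Continuum of realizations*: $\Omega$ is convex.

Their central result is an exact deterministic reformulation of the constraint in (1). It is their Theorem 4 for a continuum of realizations and their Theorem 1 for uncertain probabilities. Their Theorems 12 and 11 are the versions for joint constraints. All our references to JL concern the version of February 2020.

### 1.2. Literature Review

The existing proofs known to us follow a dual or a primal route.

On the dual route, JL deduce their Theorem 4 from Theorem 4.2 of Mohajerin Esfahani and Kuhn (2018). That result rests on duality for moment problems, a minimax theorem, and the formula for the conjugate of a sum. Xie (2021) starts from the strong duality theorems of Blanchet and Murthy (2019) and Gao and Kleywegt (2023). The shortest general proof of strong duality that we know is due to Zhang et al. (2022). They establish concavity in the radius, apply the Legendre transform twice, and use an interchangeability principle. A further convex duality step is needed to reach the system of JL.

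On the primal route, Chen et al. (2024) take $\Omega=\mathbb R^K$ and quote the greedy form of a worst-case distribution. They then invert a partial-sum function and apply linear programming duality. Caserta et al. (2026) evaluate a scalar tail probability as a fractional knapsack problem. For conditional chance constraints, Yang et al. (2026) dualize a mass allocation linear program, and they characterize feasibility by the least cost of reaching the risk limit.

The two closest antecedents of our argument are the greedy transport in Chen et al. (2024) and Lemma 1 of Ho-Nguyen et al. (2022). The latter starts from the known reformulation and shows that its scalar variable can be set to an order statistic of the distances from the samples to the unsafe set. Our geometric step uses the classical device for separating several convex sets (Dubovitskii and Milyutin 1965). Its conclusion is a form of minimum-norm duality (Luenberger 1969).

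### 1.3. Contributions, Structure, and Notations

Our contribution is the proof. We use the order statistic to *derive* the reformulation. A single transport plan that violates the risk limit must exceed the budget $\theta$. Dividing this inequality by the order statistic gives the budget constraint of JL. Thus we never compute the worst-case probability, identify a worst-case distribution, or solve a dual problem. Apart from the definition of the Wasserstein metric, the proof uses only the separation of a point from a convex set in finite dimension. The argument is specific to chance constraints and does not yield duality for general losses.

For a continuum of realizations, we prove JL's theorem for every $\theta>0$, and we do not need their assumptions that $\Omega$ is closed and bounded. We also prove it for $\theta=0$ when no sample lies on the boundary of an inequality. Three of JL's statements cannot be proved verbatim, because they are false as printed:

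- Their Theorems 4 and 12 can fail when $\theta=0$ and a sample lies on such a boundary. Proposition 1 settles this case.
- Their Theorems 1 and 11 omit the constraints with $i=j$, which we restore.
- The second-order cone system in their Theorem 5 can exclude feasible decisions. Corollary 1 gives an exact replacement.

We do not address their cuts, big-M models, or McCormick relaxations.

Section 2 contains the transport argument. Sections 3 and 4 treat the two uncertainty types. The entire proof of the main result, Theorem 2, consists of Lemma 1, Lemma 2, and the two paragraphs following the theorem. Section 5 covers joint constraints, Section 6 gives the counterexamples, and Section 7 concludes.

**Notation.** We write $\mathcal N=\{1,\dots,N\}$ and $a_+=\max\{a,0\}$. The norm $\|\cdot\|$ is arbitrary, and $\|\cdot\|_*$ is its dual. A set $S$ has indicator function $\mathbb 1_S$ and support function $\sigma_S(u)=\sup_{\xi\in S}u^T\xi$. The function $\chi_S$ equals $0$ on $S$ and $+\infty$ elsewhere. The decision $x$ is fixed in all proofs.

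## 2. Preliminaries on the Wasserstein Ambiguity Set

Let $\Omega$ be a Borel set. Let $\mathbb P_0=\sum_{i\in\mathcal N}p_i\delta_{\xi_i^0}$, where the $p_i$ are positive and sum to one. The empirical distribution has $p_i=1/N$. Repeated samples are allowed.

**DEFINITION 1.** *(Wasserstein Ball)* The set $\mathcal D$ consists of the distributions $\mathbb P$ on $\Omega$ such that
$$d_W(\mathbb P,\mathbb P_0):=\inf_\Pi\int\|\xi-\xi^0\|\,\Pi(d\xi,d\xi^0)\le\theta,$$
where $\Pi$ ranges over the couplings of $\mathbb P$ and $\mathbb P_0$.

Given a nonempty Borel set $A\subseteq\Omega$, put $d_i=\inf_{\xi\in A}\|\xi-\xi_i^0\|$. Number the samples so that $d_1\le\dots\le d_N$. Let $k$ be the first index with $p_1+\dots+p_k>\epsilon$, and put
$$q=\epsilon-\sum_{i<k}p_i\in[0,p_k).$$
For the empirical distribution, $k=\lfloor\epsilon N\rfloor+1$. All reformulations below share the budget constraint

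$$\lambda\theta+\sum_{i\in\mathcal N}p_is_i\le\epsilon. \tag{2}$$

**LEMMA 1.** *(Explicit Certificate) Assume that $\theta>0$, or that every sample with $d_i=0$ lies in $A$. The following are equivalent.*

*(a) $\mathbb P(A)\le\epsilon$ for all $\mathbb P\in\mathcal D$.*

*(b) $d_k>0$, and (2) holds with $\lambda=1/d_k$ and $s_i=(1-\lambda d_i)_+$.*

*(c) There are $\lambda\ge0$ and $s\in\mathbb R^N$ satisfying (2) and*
$$\mathbb 1_A(\xi)\le s_i+\lambda\|\xi-\xi_i^0\|,\qquad\forall\xi\in\Omega,\ i\in\mathcal N. \tag{3}$$

*Proof.* (a)⇒(b). Pick $y_1,\dots,y_k\in A$ and $q'\in(q,p_k]$. Starting from $\mathbb P_0$, move the mass $p_i$ from $\xi_i^0$ to $y_i$ for each $i<k$, and move the mass $q'$ from $\xi_k^0$ to $y_k$. The new distribution gives $A$ more than $\epsilon$. It therefore lies outside $\mathcal D$, so the move costs more than $\theta$:
$$\theta<\sum_{i<k}p_i\|y_i-\xi_i^0\|+q'\|y_k-\xi_k^0\|.$$
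Taking the infimum over the $y_i$ and $q'$ gives
$$\theta\ \le\ \sum_{i<k}p_id_i+qd_k\ =\ \epsilon d_k-\sum_{i\in\mathcal N}p_i(d_k-d_i)_+. \tag{4}$$
If $d_k=0$, then $\theta=0$ by (4). The first $k$ samples then lie in $A$ by assumption, so $\mathbb P_0(A)>\epsilon$, contrary to (a). Hence $d_k>0$, and (4) divided by $d_k$ is (2).

(b)⇒(c). For $\xi\in A$, the right side of (3) is at least $s_i+\lambda d_i\ge1$. For $\xi\notin A$, it is nonnegative.

(c)⇒(a). Let $\Pi$ be a coupling of $\mathbb P\in\mathcal D$ and $\mathbb P_0$ with finite cost. Integrate (3) against the conditional law of $\xi$ given $\xi^0=\xi_i^0$, multiply by $p_i$, and sum over $i$:
$$\mathbb P(A)\le\sum_ip_is_i+\lambda\int\|\xi-\xi^0\|\,d\Pi.$$
Taking the infimum over $\Pi$ and using (2) gives $\mathbb P(A)\le\epsilon$. □

## 3. Wasserstein DRCCP with Uncertain Probabilities

Let $\Omega=\{\xi_1^0,\dots,\xi_N^0\}$ and $c_{ij}=\|\xi_j^0-\xi_i^0\|$. The next result is JL's Theorem 1 with the pairs $i=j$ included. Their variable $v_i$ is our $s_i$.

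**THEOREM 1.** *(Reformulation for Uncertain Probabilities) Let $\theta\ge0$ and $w_j=\mathbb 1_{\{h(x,\xi_j^0)<0\}}$. The chance constraint in (1) holds if and only if there are $\lambda\ge0$ and $s\in\mathbb R^N$ satisfying (2) and*
$$\lambda c_{ij}+s_i\ge w_j,\qquad\forall i,j\in\mathcal N. \tag{5}$$

*Proof.* Let $A=\{\xi\in\Omega:h(x,\xi)<0\}$. If $A$ is empty, the chance constraint holds and $(\lambda,s)=0$ is feasible. Otherwise $A$ is finite, so $d_i=0$ implies $\xi_i^0\in A$. Lemma 1 applies, and (5) is (3). □

## 4. Wasserstein DRCCP with a Continuum of Realizations

Let $\Omega$ be convex, and let $H=\{\xi\in\mathbb R^K:h(x,\xi)<0\}$. JL state their system in terms of the conjugate of $-l^{(1)}$, where $l^{(1)}=1-\chi_H$. By the definition of the conjugate,
$$[-l^{(1)}]^*(u)=1+\sigma_H(u).$$

We use the separating hyperplane theorem in the following form (Rockafellar 1970, Theorem 11.3). *If a nonempty convex subset of $\mathbb R^n$ does not contain the origin, then some nonzero linear functional is nonpositive on it.*

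**LEMMA 2.** *(Separation) Let $H$ be an open convex set that meets the convex set $\Omega$. Let $\lambda>0$, $r\ge0$, and $\xi^0\in\mathbb R^K$, and suppose that $\|\xi-\xi^0\|\ge r$ for all $\xi\in\Omega\cap H$. Then there are $z,v\in\mathbb R^K$ with $\|z\|_*\le\lambda$ and*
$$\sigma_H(z-v)+\sigma_\Omega(v)\le z^T\xi^0-\lambda r.$$

*Proof.* If $r=0$, take $z=v=0$. Otherwise, the open ball $B$ with center $\xi^0$ and radius $r$ misses $\Omega\cap H$. So the convex set $\{(\omega-y,\ \xi-\omega):y\in B,\ \xi\in H,\ \omega\in\Omega\}$ does not contain the origin. Hence there is $(z,u)\ne0$ with
$$z^T(\omega-y)+u^T(\xi-\omega)\le0,\qquad\forall y\in B,\ \xi\in H,\ \omega\in\Omega. \tag{6}$$
If $z=0$, take $\omega\in\Omega\cap H$ and $\xi=\omega+\tau u\in H$ with $\tau>0$ small. Then (6) gives $u=0$, a contradiction. We can thus rescale $(z,u)$ so that $\|z\|_*=\lambda$. With $v=z-u$, inequality (6) reads
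$$(z-v)^T\xi+v^T\omega\le z^Ty.$$
Take the supremum over $\xi$ and $\omega$, and the infimum over $y$. □

We can now prove JL's Theorem 4.

**THEOREM 2.** *(Reformulation for a Continuum of Realizations) Let $\Omega$ be a convex Borel set that meets $H$. Assume that $\theta>0$, or that $h(x,\xi_i^0)\ne0$ for all $i$. The chance constraint in (1) holds if and only if there are $\lambda\ge0$, $s\in\mathbb R_+^N$, and $z_i,v_i\in\mathbb R^K$ satisfying (2) and*
$$1+\sigma_H(z_i-v_i)+\sigma_\Omega(v_i)-z_i^T\xi_i^0\le s_i,\qquad\|z_i\|_*\le\lambda,\qquad\forall i\in\mathcal N. \tag{7}$$

*Proof.* Let $A=\Omega\cap H$. Since $d_i=0$ implies $h(x,\xi_i^0)\le0$, the assumption of Lemma 1 holds. If the chance constraint holds, take $\lambda$ and $s$ from Lemma 1(b). Lemma 2, with $\xi^0=\xi_i^0$ and $r=d_i$, gives $z_i$ and $v_i$ with $\|z_i\|_*\le\lambda$ for which the left side of the first inequality in (7) is at most $1-\lambda d_i\le s_i$.

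Conversely, suppose the system is feasible. For $\xi\in A$ we have $\sigma_H(z_i-v_i)+\sigma_\Omega(v_i)\ge z_i^T\xi$, so
$$s_i\ge1+z_i^T(\xi-\xi_i^0)\ge1-\lambda\|\xi-\xi_i^0\|.$$
Together with $s_i\ge0$, this is (3), and Lemma 1 gives the chance constraint. □

The proof produces a feasible point of the system. No separate argument is needed to show that a dual infimum is attained. The next two subsections give applications and are not part of the proof above.

### 4.1. Random Right-Hand Side

Let $h(x,\xi)=a^Tx-\xi$, and let $\Omega\subseteq\mathbb R$ be an interval with $U=\sup\Omega\le+\infty$. The norm is the absolute value. Number the samples so that $\xi_1^0\ge\dots\ge\xi_N^0$. Define $k$ and $q$ from this order as in Section 2, and put $\alpha_i=p_i$ for $i<k$ and $\alpha_k=q$.

JL's Theorem 5 proposes a mixed-integer second-order cone system for this case. The following evaluation of the partial-sum criterion of Chen et al. (2024) shows that one linear inequality suffices.

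**COROLLARY 1.** *(Exact Linear Reformulation) For $\theta>0$, the chance constraint in (1) is equivalent to*
$$a^Tx\ge\min\{U,\zeta\},\qquad \zeta=\min_j\ \frac{\theta+\sum_{i=j}^k\alpha_i\xi_i^0}{\sum_{i=j}^k\alpha_i},$$
*where $j\in\{1,\dots,k\}$ ranges over the indices with positive denominator. For $\theta=0$, it is equivalent to $a^Tx\ge\xi_k^0$.*

*Proof.* For $\theta=0$ the ball is $\{\mathbb P_0\}$, and the claim follows from the definition of $k$.

Let $\theta>0$ and $y=a^Tx$. If $y\ge U$, no point of $\Omega$ violates the inequality. If $y<U$, then $d_i=(y-\xi_i^0)_+$, which is nondecreasing in $i$. Since $\theta>0$, Lemma 1(b) is equivalent to (4), that is, to
$$\theta\le\sum_{i\le k}\alpha_i(y-\xi_i^0)_+.$$
The indices $i\le k$ with $y>\xi_i^0$ form a final segment. The sum therefore equals the largest of $0$ and the numbers $\sum_{i=j}^k\alpha_i(y-\xi_i^0)$ for $j\le k$. It reaches $\theta$ exactly when $y\ge\zeta$. □

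### 4.2. Random Technology Vector

Let $h(x,\xi)=\xi^Tx-b$ and $\Omega=\{\xi:C\xi\le f\}$. The substitution made in JL's Corollary 4 now works without their perturbation parameter.

**COROLLARY 2.** *(Polyhedral Support) Under the assumptions of Theorem 2, the chance constraint in (1) holds if and only if there are nonnegative $\lambda$, $s_i$, $\eta_i$, and nonnegative vectors $\gamma_i$ satisfying (2) and*
$$1+\eta_i(b-x^T\xi_i^0)+\gamma_i^T(f-C\xi_i^0)\le s_i,\qquad\|\eta_ix+C^T\gamma_i\|_*\le\lambda,\qquad\forall i\in\mathcal N.$$

*Proof.* With the convention $\min\emptyset=+\infty$, we have $\sigma_H(u)=\min\{\eta b:\eta\ge0,\ \eta x=u\}$ because $H$ is nonempty. Linear programming duality gives $\sigma_\Omega(v)=\min\{\gamma^Tf:\gamma\ge0,\ C^T\gamma=v\}$. Substitute both expressions into (7). □

## 5. Extension to Joint Chance Constraints

Let $\mathcal T$ be a finite nonempty index set, and let each $h_t$ be affine in $\xi$. Consider
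$$\sup_{\mathbb P\in\mathcal D}\ \mathbb P\{\xi:h_t(x,\xi)<0\text{ for some }t\in\mathcal T\}\le\epsilon. \tag{8}$$
Put $H_t=\{\xi:h_t(x,\xi)<0\}$ and $A=\Omega\cap\bigcup_tH_t$. Lemma 1 does not require $A$ to be convex, so the same proofs yield JL's Theorems 11 and 12.

### 5.1. Uncertain Probabilities

**THEOREM 3.** *(Joint Constraints on the Sample Support) Let $\Omega$ consist of the samples, let $\theta\ge0$, and put $w_{jt}=\mathbb 1_{H_t}(\xi_j^0)$. Then (8) holds if and only if there are $\lambda\ge0$ and $s\in\mathbb R^N$ satisfying (2) and $\lambda c_{ij}+s_i\ge w_{jt}$ for all $i,j\in\mathcal N$ and $t\in\mathcal T$.*

*Proof.* Since $\mathbb 1_A(\xi_j^0)=\max_tw_{jt}$, these inequalities are (3). The proof of Theorem 1 applies to this set $A$. □

### 5.2. Continuum of Realizations

We read JL's intersection hypothesis as applying to each $H_t$. An inequality that is never violated on $\Omega$ can be deleted without changing (8).

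**THEOREM 4.** *(Joint Constraints on a Convex Support) Let $\Omega$ be a convex Borel set that meets every $H_t$. Assume that $\theta>0$, or that $\min_th_t(x,\xi_i^0)\ne0$ for all $i$. Then (8) holds if and only if there are $\lambda\ge0$, $s\in\mathbb R_+^N$, and $z_{it},v_{it}\in\mathbb R^K$ satisfying (2) and*
$$1+\sigma_{H_t}(z_{it}-v_{it})+\sigma_\Omega(v_{it})-z_{it}^T\xi_i^0\le s_i,\qquad\|z_{it}\|_*\le\lambda,\qquad\forall i\in\mathcal N,\ t\in\mathcal T. \tag{9}$$

*Proof.* Lemma 1 applies, since $d_i=0$ implies $\min_th_t(x,\xi_i^0)\le0$. If (8) holds, take $\lambda$ and $s$ from Lemma 1(b). Every point of $\Omega\cap H_t$ is at distance at least $d_i$ from $\xi_i^0$, so Lemma 2 gives (9).

Conversely, each $\xi\in A$ lies in some $H_t$. For that $t$, (9) gives $s_i\ge1-\lambda\|\xi-\xi_i^0\|$, as in Theorem 2. With $s_i\ge0$, this is (3). □

The next result covers the excluded case, for individual as well as joint constraints. At radius zero, the system counts boundary samples as violations.

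**PROPOSITION 1.** *(Zero Radius) Let $\Omega$ be a convex Borel set that meets every $H_t$, and let $\theta=0$. The system of Theorem 4 is feasible if and only if $\mathbb P_0\{\xi:\min_th_t(x,\xi)\le0\}\le\epsilon$.*

*Proof.* Let $\bar A=\{\xi\in\Omega:\min_th_t(x,\xi)\le0\}$. If $\xi\in\Omega$ and $h_t(x,\xi)\le0$, then the open segment from $\xi$ to a point of $\Omega\cap H_t$ lies in $A$. Hence $\bar A$ is the closure of $A$ in $\Omega$. The two sets thus have the same distances $d_i$, and so the same condition (b). By continuity, they also have the same condition (c).

The proof of Theorem 4 shows, with no assumption on $\theta$ or the samples, that (b) implies feasibility and that feasibility implies (c). Lemma 1 applies to $\bar A$ and makes both conditions equivalent to $\mathbb P_0(\bar A)\le\epsilon$. □

## 6. Numerical Examples

Three instances, which can be checked by hand, show that our changes to JL's statements are needed. In each one, $h(x,\xi)=x-\xi$ and the samples have equal weights.

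### 6.1. Diagonal Constraints

Let $(\xi_1^0,\xi_2^0)=(1,0)$, $x=1/2$, $\epsilon=1/4$, and $\theta=0$. The violation probability is $1/2>\epsilon$, and $w=(1,0)$. However, $\lambda=1$ and $s=(-1,0)$ satisfy (2) and all constraints (5) with $i\ne j$. The pairs $i=j$ therefore cannot be omitted.

### 6.2. Boundary Samples at Zero Radius

Let $\Omega=[-1,1]$, $N=1$, $\xi_1^0=0$, $x=0$, and $\theta=0$. The violation probability is zero. However, (7) implies $s_1\ge1-\lambda\xi$ for all $\xi\in(0,1]$. Thus $s_1\ge1$, which contradicts (2).

### 6.3. The Second-Order Cone Formulation

Let $\Omega=(-\infty,10]$, $(\xi_1^0,\xi_2^0)=(1,0)$, $\mathcal X=[0,3]$, $\epsilon=3/4$, and $\theta=1$. Corollary 1 gives $\zeta=\min\{2,4\}=2$, so $x=2$ is feasible. Its certificate is $\lambda=1/2$ and $s=(1/2,0)$.

Now consider JL's system (34) at $x=2$, in their notation, with their small parameter $\delta\in[0,1/3)$. Their constraints (34f) and (34h) force $w_1'=1$, and (34f)–(34g) then give $2y_1=1+\delta$. Their constraints (34c) and (34i) imply
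$$\lambda\ge-\beta_1\ge\frac1{1+\delta}>\frac34.$$
But (2) and $s\ge0$ require $\lambda\le3/4$. Their system thus excludes a feasible decision. It takes no advantage of fractional values of $s_i$, and this instance needs one.

## 7. Conclusion

For a finitely supported reference distribution and a positive radius, the budget constraint of the Wasserstein reformulation is a rescaled bound on the cost of moving just over $\epsilon$ units of mass into the unsafe set. On a sample support, this observation is the whole proof. On a convex support that meets each unsafe halfspace, a separating hyperplane supplies the remaining variables. At radius zero the equivalence persists, except that on a convex support the system treats boundary samples as unsafe.
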